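# How far calcium buffers can raise the peak occupancy of a presynaptic sensor: sharp bounds in a linear first-passage model

Claude

*Autonomous unpublished manuscript*

## Abstract

Calcium buffers compete with the sensor for vesicle fusion and are expected to lower its peak occupancy. We determine how far this expectation holds in the first-passage model of Reva, DiGregorio and Grebenkov, in which independent ions diffuse among linear buffers and bind reversibly to a sensor at the center of a spherical bouton. For a single-peaked influx at one coupling distance, we prove that no mixture of fixed or mobile buffers can raise the peak mean occupancy. For a sum of $n$ such pulses, buffers can multiply the peak by at most $n$, and this factor is optimal over all buffers, bouton sizes and coupling distances. For fixed buffers with total binding ratio $\kappa$ in an unbounded terminal, the supremum of the amplification over all influxes is exactly $\sqrt{1+\kappa}$, whatever the rate constants of the sensor and the buffers. Every smaller factor occurs in large enough boutons, and a reflecting wall adds at most one to the upper bound. The amplification requires no buffer saturation.

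## Introduction

Neurotransmitter release begins when calcium ions, entering through voltage-gated channels, reach a sensor on a synaptic vesicle. On their way, many are captured by buffers. Since fusion depends steeply on the number of bound ions, the effect of buffers on the peak occupancy of the sensor is central to the study of channel–vesicle coupling [1].

Several regimes are well understood. In a well-mixed compartment, a rapid buffer with binding ratio $\kappa$ divides the amplitude of a brief transient by $1+\kappa$ and prolongs it by the same factor [2]. Rapid fixed buffers slow down diffusion [3]. In the steady state, fixed buffers have no effect, whereas mobile ones lower the concentration near a channel [4]. Simulations show that fixed buffers prolong local signals [5–7] and that buffer saturation can produce facilitation [8]. These results concern limiting regimes or particular parameter values.

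Reva, DiGregorio and Grebenkov [9] combined switching diffusion [10] with the renewal theory of reversible reactions [11] to obtain the occupancy probability for arbitrary buffer and sensor kinetics. They reported lower peaks with each of the three buffers they examined. Later work has treated concentration profiles under reversible trapping [12] and the simultaneous binding of several particles [13]. We know of no earlier result that decides whether the reduction of the peak is a general law, or that bounds the opposite effect sharply.

Here we address both questions in the model of Ref. [9]. We prove that buffers never raise the peak produced by a single pulse. We then construct influxes for which any given fixed buffer raises the peak in a large enough bouton. These examples match our upper bounds in two limits: large binding ratio, and many pulses in an unbounded terminal. No rapid-buffer or weak-sensor approximation is made. The proofs use classical tools: total positivity [14], the FKG inequality [15] and Bernstein functions [16].

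## Results

### Model and definition of the gain

We use the model of Ref. [9], reflected across the membrane. An ion moves in the layer $\rho<|\mathbf x|<R$, with diffusion coefficient $D_0>0$ when free. Buffer $i=1,\dots,M$ captures it at rate $k_{0i}>0$, carries it with diffusion coefficient $D_i\ge0$, and releases it at rate $k_{i0}>0$. A buffer is *fixed* if $D_i=0$. The total binding ratio is

$$\kappa=\sum_{i=1}^M k_{0i}/k_{i0}.$$

The inner sphere is the sensor. It binds only free ions, with constants $0<k_{\rm on},k_{\rm off}<\infty$ (we absorb the Avogadro number into $k_{\rm on}$). Its capacity is unlimited, so ions are independent. The outer sphere is reflecting. We also allow $R=\infty$, the *unbounded terminal*.

Let $P(t,r)$ be the probability that an ion, released in the free state at radius $r\in[\rho,R]$, is on the sensor a time $t$ later. We set $P=0$ for $t\le0$. An *influx* consists of finitely many channels at radii $r_j$, with finite nonzero measures $f_j(ds)\ge0$ on $[0,\infty)$ giving the mean number of entering ions. The mean occupancy is

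$$m(t)=\sum_j\int P(t-s,r_j)\,f_j(ds).$$

A superscript $0$ denotes the same system with all buffers removed. We study the *gain*

$$\mathcal A=\frac{\sup_t m(t)}{\sup_t m^0(t)}.$$

A *pulse* is an influx at one radius that is either instantaneous or has an integrable rate which is nondecreasing up to some time and nonincreasing afterwards. Rectangular channel openings and Gaussian-like currents are pulses.

### The gain is at most the number of pulses

**Theorem 1.** *For any mixture of fixed or mobile buffers, any sensor and any $R\le\infty$, a sum of $n$ pulses has gain $\mathcal A\le n$. In particular,*

$$\sup_tP(t,r)\le\sup_tP^0(t,r).\tag{1}$$

After the simultaneous release of $N$ ions at one radius, the probability that at least a prescribed number are bound is an increasing function of $P(t,r)$. By Eq. (1), buffers cannot raise the peak of any of these probabilities.

The theorem cannot be proved by comparing the two curves at equal times, because the buffered curve may be the higher one during the decay. We show instead that buffering can only shift the unbuffered response, remove part of it, and stretch it in time.

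### A square-root law for fixed buffers

For fixed buffers, the gain has a bound that does not depend on the influx.

**Theorem 2.** *Suppose that all buffers are fixed.*

*(i) For $R=\infty$, there is a positive measure $\nu$ on $[0,\infty)$ of mass $\sqrt{1+\kappa}$, depending only on the buffer rates, such that for every sensor and all $t,r$,*

$$P(t,r)\le\int P^0(t-s,r)\,\nu(ds).\tag{2}$$

*Hence every influx has gain $\mathcal A\le\sqrt{1+\kappa}$.*

*(ii) For $R<\infty$, every influx has gain $\mathcal A\le1+\sqrt{1+\kappa}$.*

The exponent can be guessed from a rapid buffer and a weak point-like sensor. Such a buffer divides both the free fraction and the diffusion coefficient by $1+\kappa$. The tail of the response, proportional to $(D_0t)^{-3/2}$, is then multiplied by $(1+\kappa)^{-1}(1+\kappa)^{3/2}$. Equation (2) shows that finite exchange rates and rebinding cannot push the gain above this factor.

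### Influxes that approach the bounds

**Theorem 3.** *Suppose that all buffers are fixed, and take any sensor. For $\zeta>0$, set*

$$a=\operatorname{erf}\zeta,\qquad b=\operatorname{erf}\big(\zeta\sqrt{1+\kappa}\big),\qquad A_1=1,\qquad A_{n+1}=b+(1-a)A_n.\tag{3}$$

*For every $n$ and $\varepsilon>0$, there is a sum of $n$ rectangular pulses, at suitably chosen radii, whose gain exceeds $A_n-\varepsilon$ for $R=\infty$ and for all sufficiently large finite $R$.*

The channels open one after another, from the farthest to the nearest. Each adds its ions to a residual signal that the buffer has prolonged.

Theorem 3 has three consequences.

- **Two pulses suffice.** Since $A_2=1+b-a>1$, every fixed buffer raises the peak of some two-pulse influx in a large enough bouton.
- **The factor $n$ is optimal.** With $\zeta=\kappa^{-1/4}$ and $\kappa\to\infty$, we have $a\to0$, $b\to1$ and $A_n\to n$.
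- **The factor $\sqrt{1+\kappa}$ is optimal for each fixed-buffer mixture.** As $n\to\infty$, $A_n\to b/a$, and $b/a\to\sqrt{1+\kappa}$ as $\zeta\to0$.

Thus, for fixed buffers in an unbounded terminal,

$$\sup_{\text{influx}}\mathcal A=\sqrt{1+\kappa}.\tag{4}$$

Table 1 gives the bounds for the endogenous fixed buffer of Ref. [9].

| Number of pulses | Lower bound on the supremum of the gain | Upper bound |
|---|---|---|
| 1 | 1 | 1 |
| 2 | 1.70 | 2 |
| 5 | 3.01 | 5 |
| unrestricted | $\sqrt{41}\approx6.40$ | $\sqrt{41}$ |

**Table 1.** Bounds for $\kappa=40$ and $R=\infty$. The two middle rows use $\zeta=0.2$, for which $a\approx0.2227$ and $b\approx0.9299$.

If ions enter as a Poisson process, the number bound at time $t$ is Poisson with mean $m(t)$. As the influx is scaled down, the factor by which buffers change the peak probability of at least five bound ions therefore tends to $\mathcal A^5$. For the two-pulse example of Table 1, this exceeds 14.

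## Discussion and Conclusion

The reduction of the peak observed in Ref. [9] reflects a general law for a single pulse, and the law fails for two. With fixed buffers in an unbounded terminal, the extent of the failure depends on the binding ratio alone. The gain is unchanged when the influx is scaled down, so the effect persists at arbitrarily low calcium concentrations. This distinguishes it from facilitation by buffer saturation [8].

Our examples use long openings at widely separated distances. They show what the model permits, and we do not claim that such gains occur in a 300 nm bouton during an action potential. Theorems 1 and 2(ii) do apply to that bouton.

Several questions remain open. We have not determined whether the additional 1 in Theorem 2(ii) is needed, nor the optimal gain when both $n$ and $\kappa$ are prescribed. For mobile buffers we have only Theorem 1. Saturable sensors and geometries without radial symmetry are not covered.

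## Methods

### Laplace representation

Let $g(t,r)$ be the probability density of finding the ion free at the sensor surface, averaged over that surface, when the sensor is inert. A tilde denotes the Laplace transform in time.

Let $\psi_1$ be the density of the first-binding time. Splitting the binding opportunities according to the first one gives

$$k_{\rm on}\tilde g(p,r)=\tilde\psi_1(p,r)\,[1+k_{\rm on}\tilde g(p,\rho)].$$

The renewal formula $\tilde P=\tilde\psi_1(p,r)/[p+k_{\rm off}(1-\tilde\psi_1(p,\rho))]$ of Refs. [9,11] becomes

$$\tilde P(p,r)=\frac{k_{\rm on}\,\tilde g(p,r)}{p+k_{\rm off}+p\,k_{\rm on}\,\tilde g(p,\rho)}.\tag{5}$$

The function $P$ is continuous in $t$, being the convolution of $\psi_1$ with a bounded function.

Without buffers, $\tilde g(p,r)=\tilde G(p,r)$, where $(z-D_0\Delta)\tilde G(z,r)=0$ with unit total flux from the sensor and zero flux at $R$. With fixed buffers, eliminating the buffer-bound states gives

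$$\tilde g(p,r)=\tilde G(\phi(p),r),\qquad \phi(p)=p\,\sigma(p),\qquad \sigma(p)=1+\sum_i\frac{k_{0i}}{p+k_{i0}}.$$

For $R=\infty$, choose units with $\rho=D_0=1$ and put $\mu=k_{\rm on}/(4\pi)$. Then $\tilde G(z,r)=e^{-(r-1)\sqrt z}/[4\pi r(1+\sqrt z)]$, so

$$\tilde P(p,r)=\frac{\mu}{r}\,\frac{e^{-(r-1)\sqrt\phi}}{(p+k_{\rm off})(1+\sqrt\phi)+\mu p}.\tag{6}$$

### Concentric shells

We first prove Theorem 1 for a finite bouton divided into $L$ shells of equal thickness $\Delta r$. The Supplementary Information (SI) gives the limits $L\to\infty$ and $R\to\infty$.

The states are $x=0$ (on the sensor) and $x=1,\dots,L$ (the shells, of volumes $V_x$). A free ion leaves shell $x$ for a neighboring shell at rate $D_0S/(V_x\Delta r)$, where $S$ is the area of their interface. Let $\mathsf A$ be the generator of this motion, with state $0$ isolated. Let $\mathsf Q$ be $\mathsf A$ together with the jumps $1\to0$ at rate $k_{\rm on}/V_1$ and $0\to1$ at rate $k_{\rm off}$. An ion on buffer $i$ moves with generator $(D_i/D_0)\mathsf A$. The ion starts in shell $x_0\ge1$, which we omit from the notation for $P$.

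We use three standard facts.

**(F1)** A nonnegative matrix is called TP2 if all its $2\times2$ minors are nonnegative. The exponential of a tridiagonal matrix with nonnegative off-diagonal entries is TP2, and so is any product of TP2 matrices [14].

**(F2)** Suppose that a positive probability $W$ on a finite product of chains satisfies $W(\mathbf x\vee\mathbf y)W(\mathbf x\wedge\mathbf y)\ge W(\mathbf x)W(\mathbf y)$. Then any two coordinatewise nondecreasing functions have nonnegative covariance under $W$ [15].

**(F3)** For a row vector $\pi$, let $\Sigma\pi(x)=\sum_{y\le x}\pi(y)$. Write $\pi\preceq\pi'$ if the total masses agree and $\Sigma\pi\le\Sigma\pi'$. Both $e^{s\mathsf Q}$ and $e^{s\mathsf A}$ preserve this order.

To see (F3), consider a birth–death chain with outward rates $u_x$ and inward rates $d_x$. The cumulative sums $c_x$ of a solution with zero total mass obey

$$\dot c_x=d_{x+1}(c_{x+1}-c_x)-u_x(c_x-c_{x-1}),\qquad c_{-1}=c_L=0.\tag{7}$$

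This system has nonnegative off-diagonal coefficients, so it preserves nonnegativity.

### Separating displacement from delay

Define the *active time* $\tau$ as the time that the ion has spent free or on the sensor. Let $0<\tau_1<\tau_2<\cdots$ be a Poisson process of rate $\sum_ik_{0i}$ in active time. Independently for each $l$, choose a buffer $i$ with probability proportional to $k_{0i}$, draw an exponential time $\eta_l$ of rate $k_{i0}$, and set $\theta_l=(D_i/D_0)\eta_l$. Denote all these variables by $\omega$.

If the ion is in a shell at $\tau_l$, it is captured for a time $\eta_l$ and displaced according to $e^{\theta_l\mathsf A}$. If it is on the sensor, nothing happens, which is also the action of $e^{\theta_l\mathsf A}$.

Given $\omega$, the position $X_\tau$ is therefore a Markov chain. It has generator $\mathsf Q$ between the times $\tau_l$ and transition matrix $e^{\theta_l\mathsf A}$ at $\tau_l$. Physical time equals $\tau+Z_\tau$, where

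$$Z_\tau=\sum_{\tau_l\le\tau}\eta_l\,\mathbf 1\{X_{\tau_l}\ne0\}.$$

Hence, for every measurable $F\ge0$,

$$\int_0^\infty F(s)P(s)\,ds=\mathbb E\int_0^\infty F(\tau+Z_\tau)\,\mathbf 1\{X_\tau=0\}\,d\tau.\tag{8}$$

In the next two lemmas $\omega$ is fixed. We write $v(\tau)=\mathbb P(X_\tau=0\mid\omega)$ and $\Theta_t=\sum_{\tau_l\le t}\theta_l$.

**Lemma 1 (displacement).** *For each $t$ there is $\beta\in[0,\Theta_t]$ such that $v(\tau)\le P^0(\tau+\beta)$ for all $0\le\tau\le t$.*

*Proof.* Let $\pi_s=\delta_{x_0}e^{s\mathsf Q}$ be the unbuffered law and let $J_s=\Sigma(\pi_s\mathsf Q)$. Thus $J_s(x)$ is the net inward flux from $x+1$ to $x$, and $J_s(0)=dP^0/ds$.

We begin with a classical sign-change argument [14]. The vector $J_s$ solves Eq. (7). The solution matrix $H_s$ of that system is TP2 and has positive entries for $s>0$. We have

$$J_s(x)=d_{x_0}H_s(x,x_0-1)-u_{x_0}H_s(x,x_0),\tag{9}$$

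where the second term is absent if $x_0=L$. The ratio $H_s(x,x_0)/H_s(x,x_0-1)$ is nondecreasing in $x$. So if $J_s(0)\le0$ at some $s>0$, then $J_s(x)\le0$ for every $x$, and Eq. (7) preserves this at later times.

Let $s^*=\inf\{s>0:J_s(0)\le0\}$, possibly infinite. Then $P^0$ is nondecreasing up to $s^*$, and $J_s\le0$ for all $s\ge s^*$.

Consider a displacement of duration $\theta$. If $s+\theta\le s^*$, Duhamel's formula and (F3) give

$$\pi_{s+\theta}-\pi_se^{\theta\mathsf A}=\int_0^\theta J_{s+u}(0)\,(\delta_0-\delta_1)\,e^{(\theta-u)\mathsf A}\,du\succeq0.$$

If $s\ge s^*$, the cumulative sums of $\pi_s\mathsf A$ equal $0$ at $x=0$ and $J_s(x)\le0$ elsewhere. Hence

$$\pi_se^{\theta\mathsf A}-\pi_s=\int_0^\theta(\pi_s\mathsf A)\,e^{u\mathsf A}\,du\preceq0.$$

Splitting $\theta$ in two when $s<s^*<s+\theta$, we obtain in every case

$$\pi_se^{\theta\mathsf A}\preceq\pi_{s'},\qquad s'=\max\{s,\min(s+\theta,s^*)\}.\tag{10}$$

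Define a clock $s(\tau)$ that starts at $0$, advances at unit speed, and jumps from $s$ to $s'$ at each $\tau_l$, with $\theta=\theta_l$. By induction using Eq. (10) and (F3), the law of $X_\tau$ is $\preceq\pi_{s(\tau)}$. In particular, $v(\tau)\le P^0(s(\tau))$.

Put $\beta=s(t)-t\in[0,\Theta_t]$. If $s(\tau)=\tau+\beta$, we are done. Otherwise the clock has a last nonzero jump at some $\tau_l\in(\tau,t]$, and

$$s(\tau)\le\tau+\beta\le\tau_l+\beta=s(\tau_l)\le s^*.$$

The claim follows because $P^0$ is nondecreasing up to $s^*$. ∎

**Lemma 2 (delay).** *For $\tau>0$ outside $\{\tau_l\}$, the conditional law of $Z_\tau$ given $X_\tau=0$ is stochastically nondecreasing in $\tau$.*

*Proof.* Take $\tau<\tau'$ and let $q$ be the number of points $\tau_l<\tau$. If $q=0$, then $Z_\tau=0$ and there is nothing to prove. Otherwise set $\tau_0=0$ and

$$K_l=e^{(\tau_l-\tau_{l-1})\mathsf Q}e^{\theta_l\mathsf A},\qquad K=e^{(\tau-\tau_q)\mathsf Q}.$$

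These matrices have positive entries and are TP2. Given $X_\tau=0$, the vector $(X_{\tau_1},\dots,X_{\tau_q})$ has law

$$W(x_1,\dots,x_q)\propto K(x_q,0)\prod_{l=1}^qK_l(x_{l-1},x_l).$$

Each factor satisfies the inequality in (F2), so $W$ does too.

Conditioning on $X_{\tau'}=0$ instead multiplies $W$, up to normalization, by

$$h(x_q)=\sum_y\frac{K(x_q,y)}{K(x_q,0)}\,\mathbb P(X_{\tau'}=0\mid X_\tau=y,\omega).$$

The function $h$ is nondecreasing because $K$ is TP2. The delay $Z_\tau$ is also a nondecreasing function of $(x_1,\dots,x_q)$. By (F2), for every $c$,

$$\mathbb P(Z_\tau>c\mid X_\tau=0,\omega)\le\mathbb P(Z_\tau>c\mid X_{\tau'}=0,\omega).$$

Since $Z_{\tau'}\ge Z_\tau$, the lemma follows. ∎

### Proof of Theorem 1

Consider one pulse with rate $f$ and fix $t>0$. On $s\ge0$, the function $F(s)=f(t-s)$ is nondecreasing before some $s_F\ge0$ and nonincreasing after it. It vanishes for $s>t$.

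Let $z_u(\tau)$ be the $u$-quantile of the conditional law in Lemma 2, and put $T_u(\tau)=\tau+z_u(\tau)$. Equation (8) becomes

$$m(t)=\mathbb E\int_0^1du\int_0^t v(\tau)\,F(T_u(\tau))\,d\tau.\tag{11}$$

By Lemma 2, the map $T_u$ stretches time: $T_u(\tau')-T_u(\tau)\ge\tau'-\tau$ for $\tau'>\tau$.

Set $\tau^\circ=\inf\{\tau:T_u(\tau)\ge s_F\}$ and $c=s_F-\tau^\circ$. We have $c\ge0$ because $T_u(\tau)\ge\tau$. The stretching property gives

$$T_u(\tau)\le\tau+c<s_F\quad(\tau<\tau^\circ),\qquad T_u(\tau)\ge\tau+c>s_F\quad(\tau>\tau^\circ).$$

In both cases $F(T_u(\tau))\le F(\tau+c)$. By Lemma 1, the inner integral in Eq. (11) is at most

$$\int_0^tP^0(\tau+\beta)\,f(t-c-\tau)\,d\tau\le m^0(t-c+\beta).$$

Therefore

$$m(t)\le\mathbb E\Big[\sup_{s\le t+\Theta_t}m^0(s)\Big].\tag{12}$$

By the SI, Eq. (12) also holds in the continuous model for every $R\le\infty$. It gives $\mathcal A\le1$ for one pulse with a rate. Shrinking a rectangular pulse and using the continuity of $P$ gives Eq. (1), which is the instantaneous case.

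For a sum of $n$ pulses with individual responses $m_j$, we have $m_j^0\le m^0$. Hence

$$\sup m\le\sum_j\sup m_j\le\sum_j\sup m_j^0\le n\sup m^0.\qquad∎$$

### Proof of Theorem 2

A function on $(0,\infty)$ is completely monotone (CM) exactly when it is the Laplace transform of a positive measure on $[0,\infty)$. Sums, products, positive mixtures and finite pointwise limits of CM functions are CM.

We also use the following fact [16, Chapters 3 and 6]. Suppose that $\chi$ is positive on $(0,\infty)$, is analytic on $\mathbb C\setminus(-\infty,0]$, and maps the upper half-plane into itself. Then $\chi$ is a Bernstein function, and $U\circ\chi$ is CM whenever $U$ is CM.

**(i) Unbounded terminal.** Let $\alpha_i$ be the distinct release rates $k_{i0}$. The zeros and poles of $\sigma$ interlace, so $\sigma(p)=\prod_i(p+\alpha_i')/(p+\alpha_i)$ with $\alpha_i'>\alpha_i$. Hence

$$\ln\sigma(p)=\sum_i\int_{\alpha_i}^{\alpha_i'}\frac{dw}{p+w}$$

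is CM. So is $\sigma^c=\exp(c\ln\sigma)$ for every $c\ge0$. Define $\nu$ by $\tilde\nu=\sqrt\sigma$. Its mass is $\sqrt{\sigma(0)}=\sqrt{1+\kappa}$.

We interpolate between the unbuffered and buffered systems by

$$\phi_u=p\,\sigma^u=p^{1-u}\phi^u,\qquad0\le u\le1.$$

Both $p$ and $\phi(p)=p+\sum_ik_{0i}p/(p+k_{i0})$ map the upper half-plane into itself, and so does their weighted geometric mean. Thus $\phi_u$ is a Bernstein function.

For $y>0$, differentiate $\sigma^{(1-u)/2}e^{-y\sqrt{\phi_u}}$ in $u$ and integrate from $0$ to $1$. This gives

$$\sqrt\sigma\,e^{-y\sqrt p}-e^{-y\sqrt\phi}=\frac{\ln\sigma}{2}\int_0^1\sigma^{(1-u)/2}\big(1+y\sqrt{\phi_u}\big)e^{-y\sqrt{\phi_u}}\,du.\tag{13}$$

Moreover,

$$(1+y\sqrt z)\,e^{-y\sqrt z}=\int_0^\infty e^{-zt}\,\frac{y^3e^{-y^2/(4t)}}{4\sqrt\pi\,t^{5/2}}\,dt$$

is CM in $z$. This positivity expresses the growth in time of $t^{3/2}$ times the three-dimensional heat kernel, familiar from the Li–Yau inequality [17]. Every factor on the right of Eq. (13) is therefore CM in $p$, and so is the left side.

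To include rebinding, rewrite Eq. (6) as

$$\tilde P(p,r)=\int_0^\infty\left[\frac{\mu\,e^{-(1+\mu)\ell}}{r\,(p+k_{\rm off})}\exp\Big(\frac{\ell\mu k_{\rm off}}{p+k_{\rm off}}\Big)\right]e^{-(r-1+\ell)\sqrt\phi}\,d\ell.$$

The bracket is CM and does not depend on the buffers. Applying Eq. (13) with $y=r-1+\ell$ shows that $\tilde\nu\tilde P^0-\tilde P$ is CM. Uniqueness of Laplace transforms and continuity give Eq. (2). Since $\nu$ is the same for every $r$, summing over channels yields $m\le\nu*m^0\le\sqrt{1+\kappa}\,\sup m^0$.

**(ii) Finite bouton.** We mark the two geometries by the subscripts $R$ and "open". Let $V$ be the volume of the layer. The unbuffered occupancy tends to $P_{\rm eq}=(1+k_{\rm off}V/k_{\rm on})^{-1}$ as $t\to\infty$ [9]. We need two comparisons:

$$P_R^0(t,R)\le P_{\rm eq},\qquad P^0_{\rm open}(t,r)\le P_R^0(t,r).\tag{14}$$

For shells, the first follows from Eq. (9) with $x_0=L$, which shows that $P^0$ increases to its limit $P_{\rm eq}$.

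For the second, extend the shells to a radius $R'$ such that $R'-\rho$ is an integer multiple of $R-\rho$. The smaller chain is the larger one with one outward rate set to zero. Couple the chains so that they use the same jumps when they coincide, except for this suppressed jump, and move independently otherwise. The confined ion is then never farther from the sensor, so $P^0_{R'}\le P^0_R$. The limits in the SI give Eq. (14).

Now restore the fixed buffers. Until it first reaches the wall, an ion moves as in the unbounded terminal. It reaches the wall in the free state, because buffer-bound ions do not move. From then on, its probability of being on the sensor at any given time is at most $P_{\rm eq}$, by Eqs. (1) and (14). The strong Markov property gives

$$P_R(t,r)\le P_{\rm open}(t,r)+P_{\rm eq}.\tag{15}$$

The same inequality holds without buffers.

Let $N$ be the total mass of the influx. Part (i) and Eqs. (14) and (15) give

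$$m_R(t)\le\sqrt{1+\kappa}\,\sup m_R^0+NP_{\rm eq}.$$

Finally, $NP_{\rm eq}=\lim_{t\to\infty}m_R^0(t)\le\sup m_R^0$. ∎

### Proof of Theorem 3

First take $R=\infty$. By Eq. (6), both $P(\cdot,r)$ and $P^0(\cdot,r)$ have integral $1/I_r$, where $I_r=rk_{\rm off}/\mu$. Let $\xi_r$ and $\xi_r^0$ be random times with densities $I_rP$ and $I_rP^0$.

Since $\phi(p)\sim(1+\kappa)p$ as $p\to0$, Eq. (6) gives

$$\mathbb E\,e^{-p\xi_r/r^2}\to e^{-\sqrt{(1+\kappa)p}}\qquad(r\to\infty).$$

The limit is the transform of a Lévy distribution. Hence, for fixed $T>0$ and $t$,

$$\mathbb P(\xi_r>t+r^2T)\to\operatorname{erf}\sqrt{\frac{1+\kappa}{4T}}.\tag{16}$$

The same holds for $\xi_r^0$ with $\kappa=0$.

We prove the following by induction on $n$: for every $\varepsilon>0$, some sum of $n$ rectangular pulses has $\sup m^0\le1$ and $m(t_0)>A_n-\varepsilon$ at some time $t_0$.

For $n=1$, use the rate $I_r$ on $[0,t_0]$ at any radius $r$. Then $m^0\le1$, while $m(t_0)=\mathbb P(\xi_r<t_0)$ tends to $1$ as $t_0\to\infty$.

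For the induction step, take such an influx with $n$ pulses, supported on nonnegative times, and call its buffered response $m_{\rm old}$. Put $T_1=1/(4\zeta^2)$, choose $T_2>T_1$, and set $a_r=\mathbb P(\xi_r^0>r^2T_1)$. Multiply the old influx by $1-a_r$. Add a channel at radius $r$ that has rate $I_r$ during $[-r^2T_2,-r^2T_1]$.

Without buffers, the new channel contributes

$$\mathbb P(t+r^2T_1<\xi_r^0<t+r^2T_2)$$

at time $t$. This is at most $1$ for $t<0$, when the old channels contribute nothing. It is at most $a_r$ for $t\ge0$, when they contribute at most $1-a_r$. Thus $\sup m^0\le1$ still holds.

With buffers, Eq. (16) shows that, as $r\to\infty$, the total occupancy at $t_0$ tends to

$$b-\operatorname{erf}\sqrt{\frac{1+\kappa}{4T_2}}+(1-a)\,m_{\rm old}(t_0).$$

Choose the old influx with error $\varepsilon/2$, then $T_2$ large, then $r$ large. The occupancy at $t_0$ exceeds $b+(1-a)A_n-\varepsilon=A_{n+1}-\varepsilon$. A translation makes all opening times nonnegative and completes the induction.

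Finally, fix the resulting influx and let $R\to\infty$. Equation (15) without buffers gives $\sup m_R^0\le1+NP_{\rm eq}$, and $P_{\rm eq}\to0$. By the SI, $m_R(t_0)\to m_{\rm open}(t_0)$. The gain therefore exceeds $A_n-\varepsilon$ for all large $R$. ∎

## References

1. Eggermann, E., Bucurenciu, I., Goswami, S. P. & Jonas, P. Nanodomain coupling between Ca²⁺ channels and sensors of exocytosis at fast mammalian synapses. *Nat. Rev. Neurosci.* **13**, 7–21 (2012).
2. Neher, E. & Augustine, G. J. Calcium gradients and buffers in bovine chromaffin cells. *J. Physiol.* **450**, 273–301 (1992).
3. Wagner, J. & Keizer, J. Effects of rapid buffers on Ca²⁺ diffusion and Ca²⁺ oscillations. *Biophys. J.* **67**, 447–456 (1994).
4. Naraghi, M. & Neher, E. Linearized buffered Ca²⁺ diffusion in microdomains and its implications for calculation of [Ca²⁺] at the mouth of a calcium channel. *J. Neurosci.* **17**, 6961–6973 (1997).
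5. Sala, F. & Hernández-Cruz, A. Calcium diffusion modeling in a spherical neuron. Relevance of buffering properties. *Biophys. J.* **57**, 313–324 (1990).
6. Nowycky, M. C. & Pinter, M. J. Time courses of calcium and calcium-bound buffers following calcium influx in a model cell. *Biophys. J.* **64**, 77–91 (1993).
7. Matthews, E. A. & Dietrich, D. Buffer mobility and the regulation of neuronal calcium domains. *Front. Cell. Neurosci.* **9**, 48 (2015).
8. Matveev, V., Zucker, R. S. & Sherman, A. Facilitation through buffer saturation: constraints on endogenous buffering properties. *Biophys. J.* **86**, 2691–2709 (2004).
9. Reva, M., DiGregorio, D. A. & Grebenkov, D. S. A first-passage approach to diffusion-influenced reversible binding: insights into nanoscale signaling at the presynapse. arXiv:2004.04510 (2020).
10. Grebenkov, D. S. A unifying approach to first-passage time distributions in diffusing diffusivity and switching diffusion models. *J. Phys. A* **52**, 174001 (2019).
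11. Agmon, N. & Szabo, A. Theory of reversible diffusion-influenced reactions. *J. Chem. Phys.* **92**, 5270 (1990).
12. Doerries, T. J., Chechkin, A. V. & Metzler, R. Apparent anomalous diffusion and non-Gaussian distributions in a simple mobile–immobile transport model with Poissonian switching. arXiv:2203.13328 (2022).
13. Grebenkov, D. S. & Kumar, A. Reversible target-binding kinetics of multiple impatient particles. *J. Chem. Phys.* **156**, 084107 (2022).
14. Karlin, S. *Total Positivity*, Vol. I (Stanford University Press, 1968); Karlin, S. & McGregor, J. Coincidence properties of birth and death processes. *Pacific J. Math.* **9**, 1109–1140 (1959).
15. Fortuin, C. M., Kasteleyn, P. W. & Ginibre, J. Correlation inequalities on some partially ordered sets. *Commun. Math. Phys.* **22**, 89–103 (1971).
16. Schilling, R. L., Song, R. & Vondraček, Z. *Bernstein Functions: Theory and Applications*, 2nd edn (De Gruyter, 2012).
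17. Li, P. & Yau, S.-T. On the parabolic kernel of the Schrödinger operator. *Acta Math.* **156**, 153–201 (1986).

## Supplementary Information

### I. Convergence of the Laplace transforms

Equation (5) also holds for shells, with $g$ equal to the probability of being free in shell 1 divided by $V_1$.

When the sensor is inert, all states of the ion obey the same reflecting boundary conditions. Eliminating the buffer-bound states shows that the free-to-free resolvent is $\Omega_p(-D_0\Delta)^{-1}$, or $\Omega_p(-\mathsf A)^{-1}$ for shells, where

$$\Omega_p(y)=p+y+\sum_ik_{0i}\,\frac{p+yD_i/D_0}{k_{i0}+p+yD_i/D_0}.$$

For $p>0$, this rational function maps the upper half-plane into itself, is positive on $[0,\infty)$, and is asymptotic to $y$ at infinity. Its zeros $-z_j$ are therefore simple and negative, and $1/\Omega_p(y)=\sum_jw_j/(y+z_j)$. Consequently,

$$\tilde g(p,r)=\sum_jw_j\,\tilde G(z_j,r),\tag{S1}$$

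where the finitely many numbers $w_j$ and $z_j>0$ do not depend on $L$ or $R$.

For $z>0$ we have $\tilde G(z,r)=U(r)/\Phi(\rho)$, where

$$U'=-\frac{\Phi}{4\pi D_0r^2},\qquad \Phi'=-4\pi r^2z\,U,\qquad U(R)=1,\quad \Phi(R)=0.$$

The shell equations, solved inward from $R$, form a consistent one-step scheme for this linear system, whose coefficients are smooth on $[\rho,R]$. Their solution therefore converges uniformly as $L\to\infty$.

For the limit $R\to\infty$, put $s=\sqrt{z/D_0}$. For large $R$, the function $U$ is proportional to $(e^{-sr}+\gamma e^{sr})/r$, with $\gamma=e^{-2sR}(sR+1)/(sR-1)\to0$. So $\tilde G$ converges in this limit as well.

By Eqs. (5) and (S1), $\tilde P(p,r)$ and $\tilde P^0(p,r)$ converge for every $p>0$ in both limits. In the first limit, $x_0$ is taken to be a shell containing $r$.

### II. Passage of the inequalities to the limit

The occupancy probabilities lie in $[0,1]$, and linear combinations of decaying exponentials are dense in $L^1(0,\infty)$. Section I therefore implies that their integrals against every integrable function converge. Together with continuity in $t$, this carries the comparisons of Eq. (14) to the limit.

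It also shows that $m$ and $m^0$ converge pointwise for any integrable influx rate $f$. The convergence is locally uniform, because both functions satisfy

$$|m(t+h)-m(t)|\le\|f(\cdot+h)-f\|_1$$

for all $L$ and $R$. Hence $\sup_{s\le T}m^0(s)$ converges for every finite $T$, and it is bounded by $\|f\|_1$.

The variable $\Theta_t$ is almost surely finite, and its law does not depend on $L$ or $R$. Dominated convergence carries Eq. (12) first to the continuous model with finite $R$, and then to $R=\infty$.
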